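\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}
\def\Fcal{\mathcal{F}}\def\Hcal{\mathcal{H}}\def\Wcal{\mathcal{W}}

\title{\bf A Short Proof of Posterior Contraction for Covariate-Based Intensity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dolmeta and Giordano that rescaled log-Gaussian priors recover the intensity of a covariate-driven point process at the optimal rate. The gap in the midpoint concavity of the log-likelihood is exactly a squared Hellinger distance, so one application of the Prékopa--Leindler inequality shows that the posterior concentrates. No tests or covering numbers are needed, and the only probabilistic property of the points that we use is that likelihood ratios have mean one. Under the original hypotheses, the argument gives the rate in $L^2$ as well as in $L^1$, with an exponential bound that holds for every $n$ and for windows of any shape.
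\end{abstract}

\noindent\textbf{Keywords.} Cox process; Gaussian prior; log-concavity; posterior contraction rate; Prékopa--Leindler inequality

\tableofcontents

\section{Introduction}\label{Sec:Intro}

Spatial point patterns are often recorded together with covariates, and one wishes to learn how the frequency of the points depends on them. A standard model is a Cox process \cite{C55} whose intensity at a location $x$ is $\rho(Z(x))$, where $Z$ is the covariate field and $\rho$ is unknown. Parametric forms for $\rho$ include the log-Gaussian Cox model \cite{MSW98}. Kernel estimators were studied in \cite{G08,BCST12}.

The asymptotic theory of nonparametric Bayesian methods for this problem began with Giordano, Kirichenko and Rousseau \cite{GKR23}. Following the testing approach \cite{GvdV17}, they obtained contraction rates in a covariate-dependent distance, and converted them into $L^1$-rates through concentration inequalities for spatial averages. Dolmeta and Giordano \cite[Theorem 3]{DG25} used these results to prove optimal $L^1$-rates for a large class of rescaled Gaussian priors, including Matérn processes. A refinement of the same programme covers further priors and covariate fields \cite{DG26}.

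In this paper, we prove the theorem of \cite{DG25} directly, without using any result from those three articles. See Theorem \ref{Theo:Main}. Our starting point is that the log-likelihood $l_n$ satisfies, for all functions $u,v$ and all data,
\begin{equation}\label{Eq:Midpoint}
2\,l_n\big(e^{(u+v)/2}\big)-l_n(e^u)-l_n(e^v)
=\int_{\Wcal_n}\big(e^{u(Z(x))/2}-e^{v(Z(x))/2}\big)^2dx,
\end{equation}
where $\Wcal_n$ is the observation window. The observed points have cancelled, and a squared Hellinger distance remains. Since Gaussian measures are log-concave, the posterior cannot then put appreciable mass on two sets that are far apart. It puts enough mass near the ground truth, so it must concentrate there. The fluctuations of the likelihood never have to be controlled uniformly in the parameter.

The idea of deriving concentration from a midpoint inequality and the Prékopa--Leindler inequality is due to Maurey \cite{M91}; see also \cite{BL00}. Log-concavity has been used before to study posteriors without tests: through diffusions in \cite{MHWBJ19}, for surrogate posteriors in \cite[Proposition 11]{A22}, and through Wasserstein dynamics and Laplace approximations in \cite{DFG26}, which covers Poisson intensities without covariates. For fractional posteriors, it is well known that a prior mass bound alone gives contraction \cite{BPY19}. We are not aware of an earlier use of \eqref{Eq:Midpoint} to obtain this for the ordinary posterior. The scope of the argument is discussed in Section \ref{Sec:Discussion}, and the proof is in Section \ref{Sec:Proof}.

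\section{Posterior contraction rates for covariate-based intensity estimation}

\subsection{Observation model}

We work in the setting of \cite{DG25}. Fix $d,D\in\N$, and let $Z=(Z(x),\ x\in\R^D)$ be a jointly measurable random field with values in $[0,1]^d$. For $n\in\N$, let $\Wcal_n\subset\R^D$ be a compact set of volume $n$, for instance the cube $[-n^{1/D}/2,n^{1/D}/2]^D$ used in \cite{DG25}. We observe $Z^{(n)}:=(Z(x),\ x\in\Wcal_n)$ and a point process $N^{(n)}$ on $\Wcal_n$. Given $Z^{(n)}$, the latter is Poisson with intensity $x\mapsto\rho(Z(x))$.

For continuous $\rho:[0,1]^d\to(0,\infty)$, write $P^{(n)}_\rho$ for the law of the data and $E^{(n)}_\rho$ for the corresponding expectation. Up to an additive constant, the log-likelihood is
\begin{equation}\label{Eq:Likelihood}
l_n(\rho)=\int_{\Wcal_n}\log\rho(Z(x))\,dN^{(n)}(x)-\int_{\Wcal_n}\rho(Z(x))\,dx,
\end{equation}
cf.~\cite[Theorem 1.3]{K98}. The first term is linear in $\log\rho$, which proves \eqref{Eq:Midpoint}. Given the covariates, $e^{l_n(\rho)-l_n(\rho_0)}$ is the density of one Poisson law with respect to another, so
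\begin{equation}\label{Eq:MeanOne}
E^{(n)}_{\rho_0}\big[e^{l_n(\rho)-l_n(\rho_0)}\,\big|\,Z^{(n)}\big]=1.
\end{equation}

\subsection{Assumptions on the covariates}

Let $\phi$ be the standard normal distribution function, and let $\Phi:\R^d\to[0,1]^d$ apply $\phi$ to each coordinate.

\begin{condition}\label{Cond:Cov}
We have $Z(x)=\Phi(\tilde Z(x))$, where the $d$ components of $\tilde Z$ are independent centred stationary Gaussian processes on $\R^D$. They have unit variance, almost surely locally bounded paths, and covariance functions $r_1,\dots,r_d\in L^1(\R^D)$.
\end{condition}

In particular, each $Z(x)$ is uniformly distributed on $[0,1]^d$.

\subsection{Prior specification}

\begin{condition}\label{Cond:Prior}
The base prior $\tilde\Pi$ is a centred Gaussian Borel probability measure on $C([0,1]^d)$ that gives mass one to $C^1([0,1]^d)$. For some $\alpha>0$, its reproducing kernel Hilbert space (RKHS) $\Hcal$ is the Sobolev space $H^\alpha([0,1]^d)$, with an equivalent norm.
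\end{condition}

The prior $\Pi_n$ for $\rho$ is the law of
\begin{equation}\label{Eq:Prior}
\exp\big(n^{-d/(4\alpha+2d)}\,\tilde W\big),\qquad \tilde W\sim\tilde\Pi,
\end{equation}
and the posterior $\Pi_n(\cdot\,|N^{(n)},Z^{(n)})$ has $\Pi_n$-density proportional to $e^{l_n}$.

The RKHS of a centred Gaussian measure lies in every measurable linear subspace of full measure \cite[Theorem 2.4.7]{B98}. Condition \ref{Cond:Prior} therefore implies $\Hcal\subset C^1([0,1]^d)$. It also implies $\alpha>d/2$, since otherwise $H^\alpha$ contains unbounded functions.

\subsection{Main result}

\begin{theorem}\label{Theo:Main}
Let $\rho_0=e^{w_0}$ with $w_0\in H^\beta([0,1]^d)$. Let $Z$ satisfy Condition \ref{Cond:Cov}, and let $\Pi_n$ be given by \eqref{Eq:Prior}, where $\tilde\Pi$ satisfies Condition \ref{Cond:Prior} with $\alpha=\beta$. Then there is $M>0$ such that, for all $n\in\N$,
\begin{equation}\label{Eq:Main}
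E^{(n)}_{\rho_0}\Big[\Pi_n\Big(\rho:\|\rho-\rho_0\|_{L^2}>Mn^{-\beta/(2\beta+d)}\,\Big|\,N^{(n)},Z^{(n)}\Big)\Big]
\le 5\exp\big(-n^{d/(2\beta+d)}\big).
\end{equation}
\end{theorem}

Since $\|\cdot\|_{L^1}\le\|\cdot\|_{L^2}$ on $[0,1]^d$, this contains Theorem 3 of \cite{DG25}, which states that the same expectation, with the $L^1$-norm and cubic windows, tends to zero. The further hypotheses listed there, $w_0\in C^\beta$ and $\beta>\min(1,d/2)$, need not be imposed.

The proof in \cite{DG25} imports four substantial results: a sieve with controlled metric entropy \cite{GR22}; the link between entropy and small ball probabilities \cite{LL99}; the general contraction theorem of \cite{GKR23}, with its construction of tests and its Kullback--Leibler estimates; and the concentration inequality for spatial averages in \cite[Proposition D.1]{GKR23}. We use none of them. The sieve, the entropy bound and the tests are replaced by \eqref{Eq:Midpoint}. The same identity bounds the denominator in Bayes' formula from below for \emph{every} data set. The remaining estimates, on small balls and on the covariates, are proved in a few lines each from textbook facts about Gaussian measures and wavelets, which we state where they are used.

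\section{Concluding discussion}\label{Sec:Discussion}

We have shown that, for log-Gaussian priors, posterior contraction follows from log-concavity and a lower bound on the prior mass. The proof also separates the roles of the assumptions. Steps 1 and 2 below hold for arbitrary covariates in $[0,1]^d$, and already give contraction in the covariate-dependent Hellinger distance. Condition \ref{Cond:Cov} and the differentiability of the prior draws enter only in Step 3, which passes to a non-random distance. The shape of the window plays no role.

The identity \eqref{Eq:Midpoint} is specific to the exponential link, for which the theorem of \cite{DG25} is stated and proved. That article also remarks that other locally Lipschitz links may be used, such as the sigmoid link of \cite{AMM09}. Appendix \ref{Sec:Links} proves this remark too, again without tests or covering numbers, by a somewhat longer argument. It is not needed for Theorem \ref{Theo:Main}.

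Like the original result, Theorem \ref{Theo:Main} requires the smoothness $\beta$ to be known. Hierarchical priors are generally not log-concave, so adaptation would need an additional idea.

\section{Proof}\label{Sec:Proof}

We first bound an exponential moment of the Hellinger distance under the posterior by a ratio of two integrals. We then bound the denominator of this ratio, and finally compare the Hellinger and $L^2$-distances.

Set $\varepsilon_n:=n^{-\beta/(2\beta+d)}$ and $m:=n\varepsilon_n^2=n^{d/(2\beta+d)}\ge1$. Let $\mu$ be the law of $\tilde W/\sqrt m$, so that $\Pi_n$ is the law of $e^w$ for $w\sim\mu$. We write $P,E$ for $P^{(n)}_{\rho_0},E^{(n)}_{\rho_0}$. Constants, including those implied by $\lesssim$, depend neither on $n$ nor on the data. For $u,v,w\in C([0,1]^d)$, define
\[
L(w):=e^{l_n(e^w)-l_n(\rho_0)},\qquad
h(u,v):=\big\|(e^{u/2}-e^{v/2})\circ Z\big\|_{L^2(\Wcal_n)},\qquad
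h_0(w):=h(w,w_0).
\]
These functions are continuous in the supremum norm, and \eqref{Eq:Midpoint} reads
\begin{equation}\label{Eq:Key}
L(u)\,L(v)\,e^{h(u,v)^2}=L\Big(\frac{u+v}2\Big)^2 .
\end{equation}
Finally, put
\[
I:=\int L\,d\mu,\qquad J:=\int Le^{-h_0^2}\,d\mu .
\]
Then $0<J\le I$, and $E[I]=1$ by \eqref{Eq:MeanOne} and Fubini's theorem.

\paragraph{Step 1: log-concavity.} We show that
\begin{equation}\label{Eq:Step1}
J\int Le^{h_0^2/2}\,d\mu\le I^2 .
\end{equation}
The Prékopa--Leindler inequality \cite[Theorem 7.1]{G02} states that, for non-negative integrable functions on $\R^p$ and Lebesgue integrals,
\begin{equation}\label{Eq:PL}
f(u)g(v)\le k\Big(\frac{u+v}2\Big)^2\ \text{ for all }u,v
\qquad\Longrightarrow\qquad
\int f\int g\le\Big(\int k\Big)^2 .
\end{equation}
It also holds for $\mu$-integrals of non-negative continuous functions on $C([0,1]^d)$. Indeed, the hypothesis is preserved when $f,g,k$ are composed with a linear map and multiplied by the standard normal density. So \eqref{Eq:PL} holds for every finite-dimensional centred Gaussian law, and in particular for the laws of the Bernstein polynomials of $w\sim\mu$. These polynomials converge uniformly to $w$, which proves the claim for bounded $f,g,k$. In general, truncate all three functions at a common level, which preserves the hypothesis, and use monotone convergence.

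Now take $f=Le^{h_0^2/2}$, $g=Le^{-h_0^2}$ and $k=L$. By the triangle inequality, $h_0(u)^2/2-h_0(v)^2\le h(u,v)^2$. Thus \eqref{Eq:Key} verifies the hypothesis of \eqref{Eq:PL}, and \eqref{Eq:Step1} follows.

\paragraph{Step 2: the denominator.} We show that there is $C_0>0$ such that, for all data,
\begin{equation}\label{Eq:Step2}
J\ge e^{-C_0m}.
\end{equation}
We need the classical small ball estimate: for some $c>0$,
\begin{equation}\label{Eq:SmallBall}
\mu(B)\ge e^{-cm},\qquad B:=\{u:\|u\|_{L^\infty}\le c\,\varepsilon_n\}.
\end{equation}
For completeness we prove it, by the method of \cite{S96,LS05}. Take a sufficiently regular wavelet basis $(\psi_{lk})$ of $L^2([0,1]^d)$ \cite[Section 4.3]{GN16}. It has $O(2^{ld})$ elements at level $l\ge0$, and
\[
\|f\|_{L^\infty}\lesssim\sum_l2^{ld/2}\max_k|\langle f,\psi_{lk}\rangle|,
\qquad
|\langle f,\psi_{lk}\rangle|\lesssim2^{-l\beta}\|f\|_{H^\beta}.
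\]
The standard deviation of $\langle\tilde W,\psi_{lk}\rangle$ is the supremum of $\langle f,\psi_{lk}\rangle$ over the unit ball of $\Hcal$, so it is at most $\tau2^{-l\beta}$ for a constant $\tau$. Put $s:=\beta-d/2>0$ and $t_j:=2^{js}/(1+j^2)$ for $j\in\mathbb Z$, and let $q$ be the integer with $2^{qd}\le m<2^{(q+1)d}$. On the event that $|\langle\tilde W,\psi_{lk}\rangle|\le\tau2^{-l\beta}t_{l-q}$ for all $l,k$, we have
\[
\|\tilde W\|_{L^\infty}\lesssim\sum_l2^{-ls}t_{l-q}\lesssim2^{-qs}\lesssim\sqrt m\,\varepsilon_n .
\]
\v Sid\'ak's inequality \cite{S67} states that $\Pr(|\xi_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|\xi_i|\le a_i)$ for any centred jointly Gaussian sequence $(\xi_i)$. Hence, with $\xi$ standard normal, minus the logarithm of the probability of our event is at most a constant times
\[
2^{qd}\sum_{j\in\mathbb Z}2^{jd}\log\frac1{\Pr(|\xi|\le t_j)}\lesssim m .
\]
The series converges because the logarithm is $O(|j|)$ as $j\to-\infty$ and $O(e^{-t_j^2/2})$ as $j\to\infty$. This proves \eqref{Eq:SmallBall}.

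Next, since $w_0\in\Hcal$, the Cameron--Martin formula \cite[Theorem 2.6.13]{GN16} gives an odd measurable function $U$ such that $\int g\,d\mu=e^{-m\|w_0\|_\Hcal^2/2}\int g(w_0+u)e^{-U(u)}d\mu(u)$ for all measurable $g\ge0$. As in the usual bound for shifted balls \cite[Corollary 2.6.18]{GN16}, we average the integrand over $u$ and $-u$. By the symmetry of $\mu$ and the inequality of arithmetic and geometric means,
\begin{equation}\label{Eq:Sym}
\int g\,d\mu\ge e^{-m\|w_0\|_\Hcal^2/2}\int_B\sqrt{g(w_0+u)\,g(w_0-u)}\,d\mu(u).
\end{equation}
Take $g=Le^{-h_0^2}$. As $L(w_0)=1$, the identity \eqref{Eq:Key} gives, for $u\in B$,
\[
-\log\big[g(w_0+u)g(w_0-u)\big]=h(w_0+u,w_0-u)^2+h_0(w_0+u)^2+h_0(w_0-u)^2\lesssim n\varepsilon_n^2=m,
\]
because the exponential is Lipschitz on bounded sets. Together with \eqref{Eq:SmallBall} and \eqref{Eq:Sym}, this proves \eqref{Eq:Step2}.

\paragraph{Step 3: the covariates.} Let $A:=\{w:\|e^w-\rho_0\|_{L^2}>M\varepsilon_n\}$. We show that for every $K\ge1$ there is $M$ such that
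\begin{equation}\label{Eq:Step3}
\int_AP\big(h_0(w)^2\le2Km\big)\,d\mu(w)\le4e^{-Km}.
\end{equation}
As in \cite{DG25}, we restrict to a ball for the norm $\|w\|_{C^1}:=\sup|w|+\sup|\nabla w|$ and treat one $w$ at a time. Fernique's theorem \cite[Theorem 2.8.5]{B98}, applied to this almost surely finite norm, gives $a>0$ with $\int e^{a\|w\|_{C^1}^2}d\tilde\Pi(w)\le2$. So for $R:=\max(\sqrt{K/a},\|w_0\|_{C^1})$ we have $\mu(\|w\|_{C^1}>R)\le2e^{-Km}$. It remains to bound the integrand in \eqref{Eq:Step3} by $2e^{-Km}$ for a fixed $w\in A$ with $\|w\|_{C^1}\le R$.

We use Gaussian concentration in the following form. Let $Y$ be a centred Gaussian element of a separable Hilbert space with $\mathrm{Var}\langle Y,y\rangle\le\kappa\|y\|^2$ for all $y$, let $F$ be $b$-Lipschitz, and put $\sigma:=b\sqrt\kappa$. Then
\begin{equation}\label{Eq:Conc}
P\big(|F(Y)-EF(Y)|\ge\sigma t\big)\le2e^{-t^2/2},\qquad t>0.
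\end{equation}
(This is \cite[Theorem 5.6]{BLM13}, extended by finite-dimensional projection.) Integrating the tail gives $\mathrm{Var}\,F(Y)\le4\sigma^2$.

Take $Y=\tilde Z$. As a measurable Gaussian process with square-integrable paths, it is a Gaussian element of $L^2(\Wcal_n;\R^d)$ \cite{R72}. By Young's inequality,
\[
\mathrm{Var}\langle\tilde Z,y\rangle=\sum_{i=1}^d\iint r_i(x-x')y_i(x)y_i(x')\,dx\,dx'\le\kappa\|y\|^2,\qquad\kappa:=\max_i\|r_i\|_{L^1}.
\]
The function $f:=e^{w/2}-e^{w_0/2}$ is $b$-Lipschitz with $b:=Re^{R/2}$, and $\Phi$ is $1$-Lipschitz. Hence $F(y):=\|f\circ\Phi\circ y\|_{L^2(\Wcal_n)}$ is $b$-Lipschitz, and $h_0(w)=F(\tilde Z)$. Since each $Z(x)$ is uniform, $E[h_0(w)^2]=n\|f\|_{L^2}^2$. Using the variance bound and $|e^w-\rho_0|\le2e^{R/2}|f|$, we obtain
\[
E[h_0(w)]\ge\sqrt n\,\|f\|_{L^2}-2\sigma\ge\tfrac12Me^{-R/2}\sqrt m-2\sigma .
\]
Let $t:=\sqrt{2Km}\ge1$ and $M:=2e^{R/2}(1+3\sigma)\sqrt{2K}$. Then $E[h_0(w)]\ge t+\sigma t$, so \eqref{Eq:Conc} gives $P(h_0(w)\le t)\le2e^{-Km}$. This proves \eqref{Eq:Step3}.

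\paragraph{Conclusion.} Take $K:=C_0+1$ and $M$ as in Step 3. The posterior probability in \eqref{Eq:Main} equals $I^{-1}\int_AL\,d\mu$. Split $A$ according to whether $h_0^2>2Km$. By \eqref{Eq:Step1}, $I\ge J$ and \eqref{Eq:Step2},
\begin{align*}
\frac1I\int_AL\,d\mu
&\le\frac{e^{-Km}}I\int Le^{h_0^2/2}\,d\mu+\frac1I\int_A\mathbf 1\{h_0^2\le2Km\}\,L\,d\mu\\
&\le e^{C_0m}\Big(e^{-Km}I+\int_A\mathbf 1\{h_0^2\le2Km\}\,L\,d\mu\Big).
\end{align*}
Now take expectations. Since $h_0$ depends on the data only through $Z^{(n)}$, by \eqref{Eq:MeanOne} the last integral has expectation equal to the left side of \eqref{Eq:Step3}. As $E[I]=1$, the total is at most $5e^{(C_0-K)m}=5e^{-m}$.\qed

\appendix

\section{Other link functions}\label{Sec:Links}

\begin{proposition}
Let $\eta:\R\to(0,\infty)$ be locally Lipschitz. In Theorem \ref{Theo:Main}, replace the exponential by $\eta$, both in \eqref{Eq:Prior} and in the definition of $\rho_0$. Then, for $M$ large enough, the left side of \eqref{Eq:Main} tends to zero as $n\to\infty$.
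\end{proposition}

\begin{proof}
We compare the likelihood with its square root, which is easy to control, as in the theory of fractional posteriors \cite{BPY19}. Put $\lambda_w:=\eta\circ w\circ Z$, and define $L,h,h_0,I,A$ with $\eta\circ w$ in place of $e^w$. The bound \eqref{Eq:SmallBall} is unchanged. Since $\sqrt\eta$ is locally Lipschitz, the proof of \eqref{Eq:Step3} also applies, with other values of $b$ and $M$.

A Poisson process $N$ with intensity $\lambda$ satisfies $E\exp(\int f\,dN)=\exp\int(e^f-1)\lambda$. Therefore
\[
E\big[\sqrt{L(v)}\,\big|Z^{(n)}\big]=e^{-h_0(v)^2/2},\qquad
E\Big[\frac{L(w)}{L(v)}\Big|Z^{(n)}\Big]=\exp\int_{\Wcal_n}\Big(\frac{\lambda_w}{\lambda_v}-1\Big)(\lambda_{w_0}-\lambda_v)\,dx .
\]
If $w$ lies in a fixed supremum norm ball and $v\in w+2B$, the last integral is $\lesssim\sqrt m\,h_0(v)$ by Cauchy--Schwarz. So, for a constant $C$ depending on that ball,
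\begin{equation}\label{Eq:Local}
h(v,w)^2\le Cm,\qquad E\big[L(w)/L(v)\,\big|Z^{(n)}\big]\le e^{Cm+h_0(v)^2/2}.
\end{equation}
For $f\in\Hcal$, applying \eqref{Eq:Sym} with $f$ in place of $w_0$ gives $\mu(f+B)\ge e^{-(c+\|f\|_\Hcal^2/2)m}$. By Cauchy--Schwarz, $I^{-1}\le\mu(w_0+B)^{-2}\int_{w_0+B}L^{-1}d\mu$. Hence \eqref{Eq:Local} with $w=w_0$ yields $E[I^{-1}]\le e^{C_1m}$ for some $C_1>0$. Set $K:=C_1+3$.

Let $\Fcal:=B+\{f:\|f\|_\Hcal\le S\}$ with $S:=\sqrt{2c}+\sqrt{2K}$. Borell's inequality \cite[Theorem 2.6.12]{GN16} states that $\mu(\Fcal)\ge\phi(\phi^{-1}(\mu(B))+S\sqrt m)$. Since $\phi^{-1}(\mu(B))\ge-\sqrt{2cm}$, we get $\mu(\Fcal^c)\le e^{-Km}$. The set $\Fcal$ lies in a supremum norm ball independent of $n$, and each $w\in\Fcal$ satisfies $\mu(w+2B)\ge e^{-C_2m}$, where $C_2:=c+S^2/2$.

Put $G:=Le^{h_0^2}$ and $T:=\int\sqrt G\,d\mu$, so that $E[T]=1$. Hölder's inequality gives $\mu(w+2B)^3\le T^2\int_{w+2B}G^{-1}d\mu$. For $K'\ge K$ and $\Fcal':=\Fcal\cap\{h_0^2>2K'm\}$, it follows that
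\[
\int_{\Fcal'}L\,d\mu\le e^{3C_2m}\,T^2\,T',\qquad
T':=\int_{\Fcal'}\int_{w+2B}\frac{L(w)}{L(v)}e^{-h_0(v)^2}d\mu(v)\,d\mu(w).
\]
In this integral, $h_0(v)^2\ge h_0(w)^2/2-h(v,w)^2\ge(K'-C)m$. So $E[T']\le e^{(3C-K')m/2}$ by \eqref{Eq:Local}. For a large enough constant $K'$, Markov's inequality applied to $T$ and $T'$ shows that $\int_{\Fcal'}L\,d\mu\le e^{-Km}$ with probability tending to one.

Choose $M$ so that \eqref{Eq:Step3} holds with $K'$ in place of $K$. Then $E\int_{A\setminus\Fcal'}L\,d\mu\le5e^{-Km}$. By Markov's inequality again, with probability tending to one we have both $\int_AL\,d\mu\le2e^{-(K-1)m}$ and $I^{-1}\le e^{(C_1+1)m}$. On this event the posterior probability of $A$ is at most $2e^{-m}$. Since it never exceeds one, its expectation tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMM09} \textsc{Adams, R. P., Murray, I., and MacKay, D. J. C.} Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. In \emph{Proceedings of the 26th International Conference on Machine Learning} (2009), 9--16.

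\bibitem{A22} \textsc{Altmeyer, R.} Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296 (2022).

\bibitem{BCST12} \textsc{Baddeley, A., Chang, Y.-M., Song, Y., and Turner, R.} Nonparametric estimation of the dependence of a spatial point process on spatial covariates. \emph{Stat. Interface 5} (2012), 221--236.

\bibitem{BPY19} \textsc{Bhattacharya, A., Pati, D., and Yang, Y.} Bayesian fractional posteriors. \emph{Ann. Statist. 47} (2019), 39--66.

\bibitem{BL00} \textsc{Bobkov, S. G., and Ledoux, M.} From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal. 10} (2000), 1028--1052.

\bibitem{B98} \textsc{Bogachev, V. I.} \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BLM13} \textsc{Boucheron, S., Lugosi, G., and Massart, P.} \emph{Concentration Inequalities}. Oxford University Press, 2013.

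\bibitem{C55} \textsc{Cox, D. R.} Some statistical methods connected with series of events. \emph{J. Roy. Statist. Soc. Ser. B 17} (1955), 129--164.

\bibitem{DFG26} \textsc{Dolera, E., Favaro, S., and Giordano, M.} Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130 (2026).

\bibitem{DG25} \textsc{Dolmeta, P., and Giordano, M.} Gaussian process methods for covariate-based intensity estimation. arXiv:2505.20157 (2025).

\bibitem{DG26} \textsc{Dolmeta, P., and Giordano, M.} Increasing domain asymptotics for covariate-based nonparametric Bayesian intensity estimation with Gaussian and Besov-Laplace priors. arXiv:2605.10225 (2026).

\bibitem{G02} \textsc{Gardner, R. J.} The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc. 39} (2002), 355--405.

\bibitem{GvdV17} \textsc{Ghosal, S., and van der Vaart, A. W.} \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

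\bibitem{GN16} \textsc{Giné, E., and Nickl, R.} \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem{GKR23} \textsc{Giordano, M., Kirichenko, A., and Rousseau, J.} Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073 (2023).

\bibitem{GR22} \textsc{Giordano, M., and Ray, K.} Nonparametric Bayesian inference for reversible multidimensional diffusions. \emph{Ann. Statist. 50} (2022), 2872--2898.

\bibitem{G08} \textsc{Guan, Y.} On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. \emph{J. Amer. Statist. Assoc. 103} (2008), 1238--1247.

\bibitem{K98} \textsc{Kutoyants, Y. A.} \emph{Statistical Inference for Spatial Poisson Processes}. Springer, 1998.

\bibitem{LL99} \textsc{Li, W. V., and Linde, W.} Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab. 27} (1999), 1556--1578.

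\bibitem{LS05} \textsc{Lifshits, M., and Simon, T.} Small deviations for fractional stable processes. \emph{Ann. Inst. H. Poincaré Probab. Statist. 41} (2005), 725--752.

\bibitem{M91} \textsc{Maurey, B.} Some deviation inequalities. \emph{Geom. Funct. Anal. 1} (1991), 188--197.

\bibitem{MSW98} \textsc{M\o ller, J., Syversveen, A. R., and Waagepetersen, R. P.} Log Gaussian Cox processes. \emph{Scand. J. Statist. 25} (1998), 451--482.

\bibitem{MHWBJ19} \textsc{Mou, W., Ho, N., Wainwright, M. J., Bartlett, P., and Jordan, M. I.} A diffusion process perspective on posterior contraction rates for parameters. arXiv:1909.00966 (2019).

\bibitem{R72} \textsc{Rajput, B. S.} Gaussian measures on $L_p$ spaces, $1\le p<\infty$. \emph{J. Multivariate Anal. 2} (1972), 382--403.

\bibitem{S67} \textsc{\v Sid\'ak, Z.} Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc. 62} (1967), 626--633.

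\bibitem{S96} \textsc{Stolz, W.} Some small ball probabilities for Gaussian processes under nonuniform norms. \emph{J. Theoret. Probab. 9} (1996), 613--630.

\end{thebibliography}

\end{document}
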